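# Analysis of Fully Bayesian Matrix Factorization: A Sharp Oracle Inequality from the Uniform Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Because the matrix factorization model is non-identifiable, Bayesian methods shrink their estimates even when the prior is uniform. However, it has not been known how much overfitting this shrinkage prevents when the true matrix is arbitrary. We answer this question for the exact posterior mean. For complex matrices of any size, its mean squared error is at most the error of the best rank-$H$ approximation plus the noise variance times the number of parameters. No assumption is made on the true matrix, and there is no remainder term. For real matrices, the same bound holds up to a factor that tends to one as the larger dimension grows, uniformly in the shape, the rank, and the true matrix. Maximum a posteriori and variational Bayesian estimation both violate the bound. The main tools are a Poincaré inequality for even functions and a coupling of real and complex Dyson Brownian motions.

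## 1 Introduction

Matrix factorization estimates an $L\times M$ matrix by a product of two factors with $H$ columns each. It underlies reduced rank regression [1] and collaborative filtering [2]. The paper [3] showed that its variational Bayesian (VB) solution applies James-Stein shrinkage to the singular values even under the uniform prior, and attributed this to the *non-identifiability* of the factors (see also [4]). That paper evaluated the error of the redundant components and left the total generalization error open. Behind this lies a basic question: is the regularization that the model induces by itself the right amount?

For a linear model with $d$ parameters and noise variance $\sigma^2$, the risk of least squares is the approximation error plus $\sigma^2d$. The Bayes generalization error has the same form asymptotically in regular models [5], and is smaller when the truth lies exactly on a singularity of the factorization model [6]. The difficult case is that of components comparable to the noise. The paper [7] studied this case for a model with a single hidden unit.

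Non-asymptotic oracle inequalities are known for trace-norm regularization [8] and for Bayesian estimators [9], but their variance terms exceed $\sigma^2d$ by constant or logarithmic factors. For trace-norm regularization such a loss is unavoidable [10]. Exact constants are available asymptotically for a fixed rank [11], or for a true matrix drawn from a known prior [12]. The paper [13] conjectured that the parameter count is asymptotically attainable for exactly low-rank matrices of proportional rank. Without a rank constraint, Bayes estimators that dominate least squares were constructed in [14].

In this paper, we analyze the exact posterior mean $\widehat X$, which is the quantity that VB approximates. We prove that, under the uniform prior,

$$
\mathbb E\|\widehat X-X^*\|^2\;\le\;\min_{\operatorname{rank}X\le H}\|X-X^*\|^2+\sigma^2H(L+M-H) \tag{1}
$$

for every complex matrix $X^*$, where $\|\cdot\|$ is the Frobenius norm. Thus the estimator is at least as good as least squares in a linear model of the same dimension that is known to contain the best rank-$H$ approximation. In fact, we show that the derivative of the risk with respect to $\sigma^2$ never exceeds $H(L+M-H)$. We then prove (1) for all real matrices up to a factor $1+O(M^{-1/10}\log M)$, where $M\geq L$.

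The result may be viewed as an analogue, for a non-convex set, of Hartigan's theorem on uniform priors over convex sets [15]. Our strategy of differentiating along the heat flow is in the spirit of [16].

## 2 Bayesian Approach to Matrix Factorization

In this section, we formulate the problem, recall two existing estimators, and derive the estimator to be analyzed.

### 2.1 Formulation

We observe
$$Y=X^*+\sigma Z,$$
where $X^*$ is an arbitrary $L\times M$ matrix. The entries of $Z$ are independent centered Gaussians with $\mathbb E|Z_{lm}|^2=1$. They are real ($\beta=1$) or circular complex ($\beta=2$). Transposing if necessary, we assume $L\le M$. The model is $X=BA^\dagger$, where $A$ is $M\times H$, $B$ is $L\times H$, and $\dagger$ is the conjugate transpose:
$$p(Y|A,B)\propto\exp\Big(-\frac{\beta}{2\sigma^2}\|Y-BA^\dagger\|^2\Big).$$
We assume $1\le H\le L$ and $H<M$. In the excluded case $H=L=M$, the estimator below is $Y$ and (1) is an equality.

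Let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of $X^*$. Lists of singular values are always extended by zeros. Define
$$d=H(L+M-H),\qquad \mathcal A(X^*)=\sum_{j>H}\theta_j^2 .$$
Here $d$ is the dimension of the model over the base field, and $\mathcal A(X^*)$ is the minimum in (1). We write $U\cdot V=\operatorname{Re}\operatorname{tr}(U^\dagger V)$, and take derivatives with respect to this real inner product. The letter $C$ denotes absolute constants.

### 2.2 MAP and VB Estimation

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of $Y$. Under uniform priors, maximum a posteriori (MAP) estimation keeps the first $H$ of them and discards the rest. For real matrices, VB estimation replaces the first $H$ by
$$\max\{0,\,1-M\sigma^2/\gamma_h^2\}\,\gamma_h \tag{2}$$
and discards the rest [3, 17].

### 2.3 Fully Bayesian (FB) Estimation

We put the uniform prior, i.e., the Lebesgue measure, on $B$. On $A$ we put any probability distribution that is invariant under rotations $A\mapsto UA$ and satisfies $\mathbb E\det(A^\dagger A)^{-\beta L/2}<\infty$. Two examples are the following.

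- The uniform distribution on orthonormal frames qualifies for all sizes.
- The Gaussian prior of [3] qualifies when $M\ge L+H$, by the Bartlett decomposition. The posterior is then the limit of the posterior in [3] as the prior variance of $B$ tends to infinity.

Let $P$ be the orthogonal projection onto the column space of $A$, and let $Q=I_M-P$. Integrating the likelihood over $B$ gives a constant times
$$\sigma^{\beta HL}\det(A^\dagger A)^{-\beta L/2}\exp\Big(-\frac{\beta}{2\sigma^2}\|YQ\|^2\Big), \tag{3}$$
and the conditional mean of $BA^\dagger$ is $YP$. Under the prior, $P$ is independent of $A^\dagger A$ and follows the uniform distribution $dP$ on rank-$H$ projections. Hence all these priors give the same posterior mean,
$$\widehat X=Y\langle P\rangle, \tag{4}$$
where $\langle\cdot\rangle$ is the average under the distribution proportional to $\exp(\frac{\beta}{2\sigma^2}\|YP\|^2)\,dP$. We call (4) the *FB estimator*.

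Its risk is $R_\beta(X^*,\sigma^2)=\mathbb E\|\widehat X-X^*\|^2$. The generalization error of [3] is $R_1/(2\sigma^2)$. Since $R_\beta(X^*,\sigma^2)=\sigma^2R_\beta(X^*/\sigma,1)$, we take $\sigma=1$ unless it is displayed, and denote the map (4) at $\sigma=1$ by $\eta(Y)$.

## 3 Analysis of the FB Approach

We first describe the posterior. We then prove (1) for complex matrices and transfer it to real matrices.

### 3.1 Regularization Properties of FB

By equivariance, we may take $Y$ to be diagonal, so that $Y^\dagger Y=S=\operatorname{diag}(\lambda)$ with $\lambda_i=\gamma_i^2$. More generally, for any real $\lambda_1\ge\dots\ge\lambda_M$, let
$$\Phi_\beta(\lambda)=\frac2\beta\log\int\exp\Big(\frac\beta2\operatorname{tr}SP\Big)dP,$$
and let $\langle\cdot\rangle$ and $\operatorname{Var}$ refer to the corresponding distribution of $P$. Throughout, $h$ ranges over $1,\dots,H$, $j$ ranges over $H+1,\dots,M$, and $i,k$ range over $1,\dots,M$.

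This distribution is invariant under conjugation by diagonal unitary matrices over the base field. Hence $\langle P\rangle=\operatorname{diag}(p)$, where
$$p=\nabla\Phi_\beta,\qquad 0\le p_i\le1,\qquad \sum_ip_i=H.$$
Thus FB multiplies $\gamma_i$ by $p_i$. Put $q_i=1-p_i$ and $w_{ik}=\langle|P_{ik}-p_i\delta_{ik}|^2\rangle$. Then
$$\sum_kw_{ik}=p_iq_i,\qquad(\lambda_i-\lambda_k)w_{ik}=p_i-p_k. \tag{5}$$
The first identity follows from $P^2=P$. For the second, conjugate $S$ by a rotation in the $(i,k)$ plane, which conjugates $\langle P\rangle$ in the same way. Differentiating the $(i,k)$ entry at angle zero gives $p_i-p_k=\beta(\lambda_i-\lambda_k)\langle(\operatorname{Re}P_{ik})^2\rangle$. Diagonal invariance gives $\beta\langle(\operatorname{Re}P_{ik})^2\rangle=w_{ik}$.

**The Posterior as a Truncated Gaussian:** The following fact on Haar-distributed matrices is known.

**Proposition 1.** [18, Section 3.8] *An $H\times(M-H)$ block $K$ of a Haar orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix of size $M$ has density proportional to $\det(I-KK^\dagger)^{\beta/2-1}$ on $\{\|K\|_{\rm op}<1\}$.*

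Partition $P$ and $Q$ into blocks of sizes $H$ and $M-H$, and put $g_{hj}=\lambda_h-\lambda_j\ge0$.

**Lemma 1.** *The matrix $K=P_{11}^{-1/2}P_{12}$ satisfies $KK^\dagger=Q_{11}$ and $K^\dagger K=P_{22}$. Its posterior density is proportional to*
$$\det(I-KK^\dagger)^{\beta/2-1}\exp\Big(-\frac\beta2\sum_{h,j}g_{hj}|K_{hj}|^2\Big),\qquad\|K\|_{\rm op}<1. \tag{6}$$

*Proof.* The block $P_{11}$ is almost surely invertible. The two identities follow from $P^2=P$ and $\operatorname{rank}P=H$, respectively.

Under the prior, write $P=U\operatorname{diag}(I_H,0)U^\dagger$ with $U$ Haar. Then $KK^\dagger=U_{12}U_{12}^\dagger$. The laws of $K$ and $U_{12}$ are both invariant under rotations from the right, so they coincide. Finally,
$$\operatorname{tr}SP=\sum_h\lambda_h-\sum_{h,j}g_{hj}|K_{hj}|^2,$$
and Proposition 1 gives (6). ∎

Let $c_{hj}=\langle|K_{hj}|^2\rangle$. Lemma 1 gives
$$q_h=\sum_jc_{hj},\qquad p_j=\sum_hc_{hj},\qquad\langle\|YQ\|^2\rangle=\mathcal A(Y)+\sum_{h,j}g_{hj}c_{hj}. \tag{7}$$

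For $\beta=2$, the determinant in (6) disappears. The posterior is then a Gaussian restricted to a symmetric convex set, and the following inequalities apply.

**Proposition 2.** *Let $\mu$ be the standard Gaussian measure conditioned on a convex body, and let $f$ be a polynomial. Then $\operatorname{Var}_\mu f\le\int|\nabla f|^2d\mu$* [19]*. If $\int\nabla f\,d\mu=0$, then $\operatorname{Var}_\mu f\le\frac12\int|\nabla f|^2d\mu$* [20]*.*

**Lemma 2.** *Let $\beta=2$ and $\lambda_M\ge0$. Then $g_{hj}c_{hj}\le1$, and*
$$\operatorname{Var}\Big(\sum_i\lambda_ip_iP_{ii}\Big)\le\sum_i\lambda_ip_i^2q_i+\sum_{i<k}\lambda_i\lambda_kw_{ik}^2. \tag{8}$$

*Proof.* By continuity, we may assume that all $g_{hj}$ are positive. Apply Proposition 2 to the real and imaginary parts of the variables $\sqrt{2g_{hj}}K_{hj}$, which have mean zero. Its first inequality gives $g_{hj}c_{hj}\le1$.

By Lemma 1, the random variable in (8) is a constant minus $\sum_{h,j}a_{hj}|K_{hj}|^2$, where $a_{hj}=\lambda_hp_h-\lambda_jp_j$. This function is even, so the second inequality bounds its variance by $\sum_{h,j}a_{hj}^2c_{hj}/g_{hj}$. Expanding the square and using (5), we have
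$$\frac{a_{hj}^2}{g_{hj}}=\lambda_hp_h^2-\lambda_jp_j^2+\lambda_h\lambda_j\frac{(p_h-p_j)^2}{g_{hj}}\le\lambda_hp_h^2+\lambda_h\lambda_jw_{hj}^2\,g_{hj}.$$
Multiply by $c_{hj}$, sum, and use (7) and $g_{hj}c_{hj}\le1$. ∎

**Regularization Mechanism of FB:** For complex matrices, (7) and Lemma 2 show that
$$p_h\ge\max\Big\{0,\;1-\sum_{j>H}\frac{\sigma^2}{\gamma_h^2-\gamma_j^2}\Big\}.$$
When $\gamma_h$ is much larger than the remaining $\gamma_j$, the right-hand side is approximately the James-Stein factor in (2), with $M-H$ in place of $M$. Unlike VB, FB takes the remaining singular values into account, and it passes to them the weight removed from the leading ones.

### 3.2 Generalization Properties of FB: Complex Matrices

**Risk Identities:** Let $J$ be the Jacobian of $\eta$. Differentiating (4), we find that $J=J_1+J_2$, where
$$J_1V=V\langle P\rangle,\qquad J_2V=\beta\langle(\Xi\cdot V)\,\Xi\rangle,\qquad\Xi=Y(P-\langle P\rangle).$$
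Both operators are symmetric. Taking traces and using $\langle\|YP\|^2\rangle=Y\cdot\eta$, we obtain
$$\beta^{-1}\operatorname{div}\eta=HL+Y\cdot\eta-\|\eta\|^2. \tag{9}$$
All derivatives of $\eta$ grow at most polynomially, which justifies the Gaussian integrations by parts below.

**Lemma 3.** *For $\beta=1,2$,*
$$R_\beta(X^*,1)=HL+\mathbb E\big[X^*\cdot Y\langle Q\rangle\big]=2HL+\|X^*\|^2-\mathbb E\|\eta\|^2. \tag{10}$$

*Proof.* Stein's identity [21] gives $\mathbb E[Z\cdot\eta]=\beta^{-1}\mathbb E\operatorname{div}\eta$. With (9), this yields $\mathbb E\|\eta\|^2=HL+\mathbb E[X^*\cdot\eta]$. Substitute this into the expansion of $\mathbb E\|\eta-X^*\|^2$. ∎

**Sharp Oracle Inequality:** We now obtain the main result.

**Theorem 1.** *For every complex matrix $X^*$ and every $\sigma>0$,*
$$\frac{\partial R_2(X^*,\sigma^2)}{\partial\sigma^2}\le d,\qquad\text{and}\qquad R_2(X^*,\sigma^2)\le\mathcal A(X^*)+\sigma^2d.$$

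*Proof.* Put $t=\sigma^2$ and $f=\|\eta\|^2$. By (10) and scaling,
$$R_2(X^*,t)=2HLt+\|X^*\|^2-t\,\mathbb Ef(X^*/\sqrt t+Z).$$
Differentiate in $t$, write $X^*/\sqrt t=Y-Z$, and apply Stein's identity. This gives
$$\partial_tR_2=2HL-\mathbb E\,\mathcal B(X^*/\sqrt t+Z),\qquad\mathcal B(Y)=f-\tfrac12Y\cdot\nabla f+\tfrac14\Delta f. \tag{11}$$
We have $\nabla f=2J\eta$ and $\Delta f=2\operatorname{tr}J^2+2\eta\cdot\Delta\eta$. Since $J$ is symmetric, (9) gives
$$\Delta\eta=\nabla\operatorname{div}\eta=2(\eta+JY-2J\eta).$$
Therefore
$$\mathcal B=\tfrac12\operatorname{tr}J^2+2\,\eta\cdot(I-J)\eta. \tag{12}$$

We bound (12) pointwise, taking $Y$ diagonal. Since $\eta\cdot\Xi=\sum_i\lambda_ip_i(P_{ii}-p_i)$,
$$\eta\cdot(I-J)\eta=\sum_i\lambda_ip_i^2q_i-2\operatorname{Var}\Big(\sum_i\lambda_ip_iP_{ii}\Big).$$
Next, $\frac12\operatorname{tr}J_1^2=L\sum_ip_i^2$. The two identities in (5) give
$$\operatorname{tr}(J_1J_2)=2\sum_{i,k}\lambda_ip_kw_{ik}=2\sum_i\lambda_ip_i^2q_i-2\sum_{i<k}(p_i-p_k)^2.$$

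To bound $\operatorname{tr}J_2^2$, let $E_{ik}$ denote the matrix units. For $i<k$ with $\lambda_i>0$, and $z\in\{1,\sqrt{-1}\}$, consider
$$V=\frac{z\gamma_iE_{ik}+\bar z\gamma_kE_{ki}}{\sqrt{\lambda_i+\lambda_k}},$$
omitting the second term if $k>L$. These matrices are orthonormal, and $\Xi\cdot V=\sqrt{\lambda_i+\lambda_k}\operatorname{Re}(\bar zP_{ik})$. Hence $V\cdot J_2V=(\lambda_i+\lambda_k)w_{ik}$. Keeping only these diagonal entries of $J_2$ and using (5), we get
$$\tfrac12\operatorname{tr}J_2^2\ge\sum_{i<k}(\lambda_i+\lambda_k)^2w_{ik}^2=\sum_{i<k}(p_i-p_k)^2+4\sum_{i<k}\lambda_i\lambda_kw_{ik}^2.$$

Substitute these four expressions into (12), and use $\sum_{i<k}(p_i-p_k)^2=M\sum_ip_i^2-H^2$:
$$\mathcal B\ge H^2-(M-L)\sum_ip_i^2+4\Big[\sum_i\lambda_ip_i^2q_i+\sum_{i<k}\lambda_i\lambda_kw_{ik}^2-\operatorname{Var}\Big(\sum_i\lambda_ip_iP_{ii}\Big)\Big].$$
The bracket is nonnegative by Lemma 2, and $\sum_ip_i^2\le H$. Thus
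$$\mathcal B\ge H^2-(M-L)H=2HL-d,$$
and (11) proves the first assertion.

For the second, let $Y=X^*+\sqrt tZ$ and take the posterior at noise variance $t$. By (10), (7), and Lemma 2,
$$R_2(X^*,t)=tHL+\mathbb E\langle\|YQ\|^2\rangle-\sqrt t\,\mathbb E[Z\cdot Y\langle Q\rangle]\le td+\mathbb E\mathcal A(Y)+\sqrt t\,\mathbb E\big[\|Z\|\|Y\|\big].$$
The right-hand side tends to $\mathcal A(X^*)$ as $t\to0$. Integrating the first assertion completes the proof. ∎

### 3.3 Generalization Properties of FB: Real Matrices

The exact inequality (1) cannot hold for all real sizes. For $L=H=1$ and $M=2$, it would contradict the admissibility of $Y$ in two dimensions [22]. The next theorem shows that the defect vanishes uniformly as $M$ grows.

**Theorem 2.** *For all $L$, $M$, and $H$ as in Section 2.1, every real matrix $X^*$, and every $\sigma>0$,*
$$R_1(X^*,\sigma^2)\le(1+\varepsilon_M)\big(\mathcal A(X^*)+\sigma^2d\big),\qquad\varepsilon_M=CM^{-1/10}\log M.$$

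To prove this, we compare the real and complex versions of the free energy
$$F_\beta(X^*)=\mathbb E\big[\|Y\|^2-\Phi_\beta(\gamma^2)\big]=-\frac2\beta\,\mathbb E\log\int e^{-\beta\|YQ\|^2/2}dP,$$
where the noise is real or complex according to $\beta$. By (10),
$$\frac s2\,\frac{d}{ds}F_\beta(sX^*)=R_\beta(sX^*,1)-HL. \tag{13}$$

**Posterior Moments:** Let $\Omega=\operatorname{diag}_h(\lambda_h-\lambda_{H+1})$ and $\Omega'=\operatorname{diag}_j(\lambda_H-\lambda_j)$.

**Lemma 4.** *For $\beta=1,2$, we have $g_{hj}c_{hj}\le C$ and*
$$\langle\|\Omega^{1/2}Q_{11}\Omega^{1/2}\|^2\rangle+\langle\|\Omega'^{1/2}P_{22}\Omega'^{1/2}\|^2\rangle\le CHM^2.$$

*Proof.* Let $\kappa_h$ be the $h$-th row of $K$, and condition on the matrix $K'$ of the other rows. Put $T=I-K'^\dagger K'$, $D=\operatorname{diag}_j(g_{hj})$, and $\Gamma=T^{1/2}DT^{1/2}$. By (6), $\kappa_h=uT^{1/2}$, where $u$ has density proportional to $(1-|u|^2)^{\beta/2-1}e^{-\beta u\Gamma u^\dagger/2}$ on the unit ball.

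Use an eigenbasis of $\Gamma$. Given the other coordinates, a coordinate $x$ of $u$ with eigenvalue $a$ has density proportional to
$$(r^2-|x|^2)^{\beta/2-1}e^{-\beta a|x|^2/2},\qquad |x|<r,$$
for some $r$. The mean of $(a|x|^2)^2$ is a continuous function of $ar^2\in[0,\infty)$ that tends to a Gaussian moment at infinity. It is therefore bounded. Different coordinates are uncorrelated by sign symmetry.

By the polar decomposition, $\xi=\kappa_hD^{1/2}$ is a rotation of $u\Gamma^{1/2}$. Hence
$$\langle\xi^\dagger\xi\,|\,K'\rangle\preceq CI,\qquad\langle|\xi|^4\,|\,K'\rangle\le C(M-H)^2.$$
The first bound gives $g_{hj}c_{hj}\le C$. Since $D\succeq\Omega_{hh}I$, we also obtain $\Omega_{hh}^2\langle|\kappa_h|^4\rangle\le CM^2$ and, for $h'\ne h$,
$$\Omega_{hh}\Omega_{h'h'}\langle|\kappa_h\kappa_{h'}^\dagger|^2\rangle\le C\,\Omega_{h'h'}\langle|\kappa_{h'}|^2\rangle\le CM.$$
Summing bounds the first term in the lemma. The same argument applied to the columns bounds the second by $C(MH^2+M^2H)$. ∎

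**Coupling of Real and Complex Spectra:** We use the following known descriptions, in which the $b_i$ are independent standard Brownian motions.

**Proposition 3.** [23, Section 4.3], [24, 25]

(i) *Let $W_t$ be the Hermitian Brownian motion with density proportional to $e^{-\beta\operatorname{tr}W^2/(4t)}$. If $S$ has distinct eigenvalues, then those of $S+W_t$ never collide and satisfy*
$$dx_i=\sqrt{2/\beta}\,db_i+\sum_{k\ne i}\frac{dt}{x_i-x_k}.$$

(ii) *Let $Z_t$ be the $L\times M$ Brownian motion with $\mathbb E|(Z_t)_{lm}|^2=t$. If $X^*$ has $L$ distinct positive singular values, then those of $X^*+Z_t$ never collide and satisfy*
$$dx_i=\frac{db_i}{\sqrt\beta}+\Big[\frac{M-L+1-1/\beta}{2x_i}+\frac12\sum_{k\le L,\,k\ne i}\Big(\frac1{x_i-x_k}+\frac1{x_i+x_k}\Big)\Big]dt,$$
*with $x_L$ reflected at zero when $\beta=1$ and $L=M$.*

**Lemma 5.** *Let $x$ and $x'$ be the ordered processes for $\beta=1$ and $\beta=2$, started at the same point and driven by independent Brownian motions. In case (i), a common bounded adapted drift may be added to both, and $\tau>0$ is arbitrary. In case (ii), let $\tau=1$. Then*
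$$\mathbb E\max_i|x_i(\tau)-x_i'(\tau)|^2\le C\tau\log^2M.$$

*Proof.* Put $e_i=(x_i-x_i')/\sqrt\tau$ and apply Itô's formula to $V=\sum_i\cosh e_i$. The second-order term is at most $3V/(2\tau)$, and a common drift cancels. Each pair $i<k$ contributes positive multiples of
$$(\sinh e_i\mp\sinh e_k)\Big(\frac1{x_i\mp x_k}-\frac1{x_i'\mp x_k'}\Big)\le0.$$

In case (ii), the terms $(M-L)/(2x_i)$ also contribute nonpositively. So does the reflection, since it acts only when $e_L\le0$. The remaining terms are $-\sinh(e_i)/(4x_i')$. Each is at most $\frac14\cosh e_i$, because $-e_i\le x_i'$ and $\sinh y\le y\cosh y$ for $y\ge0$.

Thus $\exp(-2t/\tau)V(t)$ is a nonnegative local supermartingale, and $\mathbb EV(\tau)\le CM$. It follows that $\Pr(\max_i|e_i(\tau)|>y)\le CM\exp(-y)$, which proves the claim. ∎

**Comparison of the Posteriors:** For bounded spectra and $H$ proportional to $M$, the leading-order agreement of $\Phi_1$ and $\Phi_2$ follows from [26], from which we take the idea of using Dyson Brownian motion. We need a bound that is uniform in $\lambda$ and $H$.

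**Lemma 6.** *For all $\lambda$, $|\Phi_1(\lambda)-\Phi_2(\lambda)|\le CHM^{4/5}\log M$.*

*Proof.* Put $\psi=\Phi_1-\Phi_2$ and $g(\lambda)=\lambda_H-\lambda_{H+1}$. We first show that $\psi$ is nearly constant where $g$ is large.

From $Q^2=Q$, we have $\operatorname{tr}Q_{11}=\|Q_{11}\|^2+\|Q_{12}\|^2$. For $g>0$, averaging and using (5) gives
$$\sum_hq_h=\langle\|Q_{11}\|^2\rangle+\sum_{h,j}\frac{1-q_h-p_j}{g_{hj}}.$$
By Lemma 4, $q_h,p_j\le CM/g$ and $\langle\|Q_{11}\|^2\rangle\le CHM^2/g^2$. Thus, for both values of $\beta$, the sum $\sum_hq_h$ is within $CHM^2/g^2$ of $\sum_{h,j}g_{hj}^{-1}$. It also lies in $[0,H]$.

Let $v$ be the indicator vector of the first $H$ coordinates. For $s\ge0$, we have shown that
$$\Big|\frac d{ds}\psi(\lambda+sv)\Big|\le\frac{CHM^2}{(g(\lambda)+s+M)^2}.$$
Hence $\psi(\lambda+sv)$ has a limit $\psi_\infty$ as $s\to\infty$. This limit does not depend on $\lambda$, because the entries of $\nabla\psi(\lambda+sv)$ are at most $CM/s$ in absolute value on the convex set of ordered vectors. Therefore
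$$|\psi(\lambda)-\psi_\infty|\le\frac{CHM^2}{g(\lambda)+M}. \tag{14}$$

Next we transport an arbitrary $\lambda$, with distinct entries, to the region where $g$ is large. Let $\mathcal L_\beta$ be the generator in Proposition 3(i). Summing the first identity in (5), and using the second together with $\partial_i^2\Phi_\beta=\frac\beta2w_{ii}$, gives
$$\mathcal L_\beta\Phi_\beta=\tfrac12\big(H-|\nabla\Phi_\beta|^2\big).$$
If a bounded adapted drift $u$ is added to that process, Itô's formula therefore yields
$$\Phi_\beta(\lambda)\ge\mathbb E\Big[\Phi_\beta(x(\tau))-\frac12\int_0^\tau(H+|u|^2)\,dt\Big], \tag{15}$$
with equality for $u=\nabla\Phi_\beta(x)$.

Let $\{\beta,\beta'\}=\{1,2\}$ and $\tau=M^{8/5}$. Run the $\beta$-process $x$ with its optimal drift, and add the same drift to the $\beta'$-process $x'$. Such a pair exists by Girsanov's theorem. Subtract the two instances of (15). Since $\nabla\Phi_{\beta'}$ has $\ell_1$-norm $H$, Lemma 5 gives
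$$(\Phi_\beta-\Phi_{\beta'})(\lambda)\le\mathbb E(\Phi_\beta-\Phi_{\beta'})(x(\tau))+CH\sqrt\tau\log M. \tag{16}$$

The Girsanov density of the optimally controlled process is proportional to $\exp(\frac\beta2\Phi_\beta(x(\tau)))$. Completing the square shows that $x(\tau)$ is distributed as the spectrum of $S+\tau P+W_\tau$, where $P$ follows the posterior at $\lambda$ and is independent of $W_\tau$. We have
$$\lambda_HI-\operatorname{diag}(0,\Omega')\preceq S\preceq\lambda_{H+1}I+\operatorname{diag}(\Omega,0).$$
Applying the min-max principle to the ranges of $P$ and $Q$ gives $g(x(\tau))\ge\tau-\zeta$, where
$$\zeta=\|\Omega^{1/2}Q_{11}\Omega^{1/2}\|+\|\Omega'^{1/2}P_{22}\Omega'^{1/2}\|+2\|W_\tau\|_{\rm op}.$$
By Lemma 4, $\mathbb E\zeta^2\le C(HM^2+M\tau)\le CM^3$. Thus $g(x(\tau))<\tau/2$ has probability at most $CM^3/\tau^2$, and (14) gives
$$\mathbb E|\psi(x(\tau))-\psi_\infty|\le CH\big(M^2/\tau+M^4/\tau^2\big)\le CHM^{4/5}.$$

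Using (16) for both choices of $\beta$, we obtain $|\psi(\lambda)-\psi_\infty|\le CHM^{4/5}\log M$. This extends to all $\lambda$ by continuity. Since $\psi(0)=0$, the same bound holds for $|\psi_\infty|$. ∎

**Comparison of the Noises:** It remains to replace real noise by complex noise.

**Lemma 7.** *Let $X^*$ be real, and let $\rho>0$ satisfy $\rho^2\ge\mathcal A(X^*)+HM$. Then*
$$|F_1(X^*)-F_2(X^*)|\le C\rho^2M^{-1/5}\log M.$$

*Proof.* Let $\gamma$ and $\gamma'$ be the singular values of $Y$ under real and complex noise, respectively. The mean of $\|Y\|^2$ is the same in both cases. In view of Lemma 6 and $\sqrt H\le\rho/\sqrt M$, it suffices to prove
$$|\mathbb E\Phi_2(\gamma^2)-\mathbb E\Phi_2(\gamma'^2)|\le C\sqrt H\rho\log M. \tag{17}$$
Put $\Theta=5\rho/\sqrt H$ and $\chi(x)=(|x|-\Theta)_+^2$. Note that $\Theta\ge\theta_{2H}+4\sqrt M$. We treat $\Lambda(x)=\Phi_2(x^2)-\sum_i\chi(x_i)$ and $\sum_i\chi(x_i)$ separately.

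Couple $\gamma$ and $\gamma'$ by Lemma 5. If $X^*$ has repeated or zero singular values, take a weak limit of such couplings. Let $N$ be the larger of the operator norms of the two noise matrices. Gaussian concentration gives
$$\mathbb EN^2\le CM,\qquad M^2\,\mathbb E(N-4\sqrt M)_+^2\le C.$$
Every $x$ on the segment between $\gamma$ and $\gamma'$ is ordered and satisfies $x_i\le\theta_i+N$. At such a point,
$$\frac12\sum_i|\partial_i\Lambda|\le H\Theta+\sum_hx_hq_h+\sum_jx_jp_j+\sum_j(x_j-\Theta)_+ .$$
The three sums are bounded as follows:
$$\sum_jx_jp_j\le\sum_{j=H+1}^{2H}x_j\le\sqrt H\rho+HN,$$
$$\sum_hx_hq_h\le\sum_{h,j}(x_j+\sqrt{g_{hj}})c_{hj}\le\sum_jx_jp_j+CH\sqrt M,$$
$$\sum_j(x_j-\Theta)_+\le\sqrt H\rho+M(N-4\sqrt M)_+ .$$
The first line uses $p_j\le1$ and $\sum_jp_j\le H$. The second uses the Cauchy-Schwarz inequality and Lemma 4. The third follows by separating $j\le2H$ from $j>2H$. With Lemma 5, these bounds give
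$$|\mathbb E\Lambda(\gamma)-\mathbb E\Lambda(\gamma')|\le C\sqrt H\rho\log M.$$

For the other part, interpolate the noise by $Z^{(s)}=\sqrt{1-s}\,Z'+\sqrt{-1}\sqrt s\,Z''$ for $0\le s\le\frac12$, where $Z'$ and $Z''$ are independent real noise matrices. Put $Y=X^*+Z^{(s)}$. Let $y_a$ and $(u_a,v_a)$ be the eigenvalues and orthonormal eigenvectors of
$$\mathbf Y=\begin{pmatrix}0&Y\\Y^\dagger&0\end{pmatrix}.$$
By approximation, we may treat $\chi$ as a smooth even function that vanishes on $[-\Theta,\Theta]$ and has $0\le\chi''\le2$.

In this eigenbasis, the second derivative of $\operatorname{tr}\chi(\mathbf Y)$ in a direction $\mathbf V$ is $\sum_{a,b}\chi'[y_a,y_b]|\mathbf V_{ab}|^2$, where the brackets denote a divided difference. Gaussian interpolation takes half the difference between the sums over imaginary and real coordinate directions. Since $\sum_i\chi(\gamma_i(Y))=\frac12\operatorname{tr}\chi(\mathbf Y)$, this gives
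$$\frac d{ds}\mathbb E\sum_i\chi(\gamma_i(Y))=-\mathbb E\sum_{a,b}\chi'[y_a,y_b]\operatorname{Re}\big(\overline{u_a^\top u_b}\;v_a^\top v_b\big).$$
For each $a$, Bessel's inequality gives $\sum_b|u_a^\top u_b||v_a^\top v_b|\le1$. The divided difference lies in $[0,2]$, and it vanishes unless $|y_a|$ or $|y_b|$ exceeds $\Theta$. The expected number of such eigenvalues is at most
$$4H+2M\Pr(\|Z^{(s)}\|_{\rm op}>4\sqrt M)\le CH,$$
by concentration and $\mathbb E\|Z^{(s)}\|_{\rm op}\le3\sqrt M$. The derivative is therefore at most $CH$ in absolute value, and (17) follows. ∎

*Proof of Theorem 2.* Take $\sigma=1$, and put $\mathcal A=\mathcal A(X^*)$ and $\rho^2=\mathcal A+d$. Note that $d\ge HM$.

We first show that $\mathbb E\langle\|X^*Q\|^2\rangle\le C\rho^2$. Let $Q_0$ minimize $\|X^*Q\|^2$, with minimum $\mathcal A$. The matrix $X^*(Q-Q_0)$ has rank at most $2H$ and norm at most $2\|X^*Q\|$. Hence
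$$\|YQ\|^2-\|YQ_0\|^2\ge\|X^*Q\|^2-\mathcal A-4\sqrt{2H}\|Z\|_{\rm op}\|X^*Q\|-H\|Z\|_{\rm op}^2.$$
By (7) and Lemma 4, the posterior mean of the left-hand side is at most $CHM$. The claim follows from $\mathbb E\|Z\|_{\rm op}^2\le CM$.

Let $0<\delta\le\frac12$. Jensen's inequality under the real posterior gives
$$F_1((1-\delta)X^*)-F_1(X^*)\le\mathbb E\big\langle\|(Y-\delta X^*)Q\|^2-\|YQ\|^2\big\rangle\le-2\delta\big(R_1(X^*,1)-HL\big)+C\delta^2\rho^2,$$
where we used (10). On the other hand, (13) and Theorem 1 give
$$F_2(X^*)-F_2((1-\delta)X^*)\le\frac{2\delta}{1-\delta}(\rho^2-HL).$$
Applying Lemma 7 to $X^*$ and $(1-\delta)X^*$, we obtain
$$R_1(X^*,1)\le\rho^2+C\rho^2\big(\delta+\delta^{-1}M^{-1/5}\log M\big).$$
Take $\delta=\frac12M^{-1/10}$. ∎

### 3.4 Consequences

**Necessary and Redundant Components:** The two theorems bound the total error, so they include both parts distinguished in [3]. They need no separation between the signal and the noise, and no gap in the spectrum. At $X^*=0$, (10) gives the exact risk $\sigma^2HL$, in agreement with the learning coefficient found in [6] for $M\ge L+H$.

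No estimator can satisfy (1) with a smaller coefficient of $\sigma^2$. Indeed, the matrices of rank $H$ form a smooth cone of real dimension $\beta d$. The local asymptotic minimax theorem [27, Chapter 8] and scale invariance then show that every estimator has worst-case risk at least $\sigma^2d$ on this cone. The case $\mathcal A=0$ of Theorem 2 gives the asymptotic denoising bound conjectured in [13].

**Comparison with MAP and VB:** Take real matrices with $M=L+1$, $H=1$, and $X^*=0$, so that $d=2M-2$. Then $\gamma_1/(\sigma\sqrt M)\to2$ in mean square. The risk divided by $M\sigma^2$ therefore tends to $4$ for MAP and, by (2), to $9/4$ for VB. It tends to $1$ for FB, while the bound (1) tends to $2$. Thus VB removes much of the overfitting of MAP, but not enough to satisfy (1).

**Bayes Predictive Distribution:** Suppose that $n\ge1$ independent copies of $Y$ are observed. Let $G(n)$ be the expected Kullback-Leibler divergence from the distribution of a new copy to the Bayes predictive distribution. This is the generalization error studied in [5–7]. We use its known relation to the quadratic risk (see [28]).

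**Corollary 1.** *For every complex $X^*$ and every $n\ge1$,*
$$G(n)\le\frac\beta2\Big[\frac{\mathcal A(X^*)}{\sigma^2}+d\log\Big(1+\frac1n\Big)\Big]$$
*with $\beta=2$. For real matrices, the same bound holds with $\beta=1$ and an additional factor $1+\varepsilon_M$.*

*Proof.* Let $\ell(n)$ be the expected log-ratio of the true likelihood of $n$ copies to their marginal likelihood, so that $G(n)=\ell(n+1)-\ell(n)$. Applying (3) to the sample mean gives
$$\ell(n)=\frac\beta2\big[HL\log n+F_\beta(\sqrt nX^*/\sigma)\big]+\text{const}.$$
Regard $n$ as a real variable. By (13), $\ell'(n)=\frac\beta{2n}R_\beta(\sqrt nX^*/\sigma,1)$. Apply Theorem 1 or 2 and integrate from $n$ to $n+1$. ∎

For a regular model with $\beta d$ real parameters, the asymptotic generalization error is the approximation error plus $\beta d/(2n)$ [5]. By Corollary 1, this value is an upper bound for matrix factorization at every sample size, up to the factor $1+\varepsilon_M$ in the real case. This holds wherever the truth lies relative to the singularities, and also when it lies outside the model.

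## 4 Conclusions

We have analyzed the generalization error of fully Bayesian matrix factorization under the uniform prior. The regularization induced by the model is enough to keep the risk below the approximation error plus $\sigma^2$ times the parameter count, for every true matrix. The bound is exact for complex matrices and holds up to a uniformly vanishing relative error for real matrices. The key fact is that the complex posterior is a Gaussian restricted to a convex set in suitable coordinates.

Our analysis assumes a fully observed matrix and a known noise variance, and we do not claim that the rate $\varepsilon_M$ is optimal. Missing entries, and the Gaussian prior on $A$ when $M<L+H$, remain to be treated.
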